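# Analyticity of Posterior Revision and Markov Equilibrium in Bayesian Dynamic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discounting Bayesian with finitely many actions can optimize with a rule that depends only on her current posterior. We show that two players who learn from the same public signals may have no equilibrium of this kind. For every discount factor in (0, 1) we construct a two-player game, with two parameter values and normal signals, that has no Markov perfect equilibrium. In a second two-player game, with sequential moves and an arbitrarily small chance of conclusive evidence, existence fails on an open set of payoffs.

We also prove an existence theorem. Suppose that the parameter set is finite, no signal rules out a parameter, and posterior revision is real analytic. Then generic finite games with sequential moves have a Markov perfect equilibrium in pure strategies, for any number of players and any discount factor. Generic existence is also established for some classes of games with simultaneous moves.

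## 1. INTRODUCTION

Bayesian dynamic programming rests on the principle that the posterior can serve as the state variable (Rieder (1975)). Feldman (1991) supplied the continuity which this principle needs. He showed that the law of the posterior is continuous in the prior and the action whenever the law of the outcome is continuous in total variation. Stationary optimal policies then exist under the usual assumptions on rewards and actions. Feinberg, Kasyanov and Zgurovsky (2016) obtain corresponding results for hidden Markov states.

The literature on strategic experimentation applies the same principle to several agents. Its standard solution concept is Markov perfect equilibrium, with the common posterior as the state. Existence has been verified in particular models, for instance by Bolton and Harris (1999), Keller, Rady and Cripps (2005), and Keller and Rady (2020). Renault, Solan and Vieille (2025) discuss a model in discrete time.

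The general theory of stochastic games does not decide whether such equilibria always exist. Nowak and Raghavan (1992) require public randomization. Duggan (2012) and He and Sun (2017) require, roughly, a component of the state that can take its place, and a posterior need not have one. In the other direction, Levy (2013) gives a game with deterministic transitions and no stationary equilibrium, and Levy and McLennan (2015) give one with absolutely continuous transitions. Those constructions are free to design the law of motion and the dependence of rewards on the state. In a learning game the state moves by Bayes' rule, and rewards are affine in it.

We obtain three results.

1. Existence can fail with two players, two parameter values and normal signals (Theorem 3.2).
2. With two players moving sequentially, it can fail on an open set of payoffs (Theorem 3.3). In the example the parameter is disclosed with an arbitrarily small probability after certain moves.
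3. If the parameter set is finite, no signal rules out a parameter, and posterior revision is *real analytic*, then generic finite games with sequential moves have a pure Markov perfect equilibrium (Theorem 3.1). The same theorem covers two classes of two-player simultaneous games, and all generic finite simultaneous games at small discount factors.

Analyticity holds whenever a normal signal of full rank, however faint, accompanies each observation. Its role is that an indifference which holds on a set of beliefs of positive measure must hold at all interior beliefs. In the existence theorem, universal indifference is excluded by looking near certainty. In the counterexamples, the dichotomy between indifference everywhere and indifference almost nowhere is made to contradict itself.

Three ideas are borrowed. Analyticity is used to propagate nondegeneracy by Anderson and Raimondo (2008). A player who detects randomization by guessing another's move appears in Harris, Reny and Robson (1995). Feedback from continuation values to current rewards drives the example of Levy and McLennan (2015).

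Section 2 describes the model. Section 3 states the theorems and defines the counterexamples. Section 4 contains the proofs, with several lemmas deferred to the Appendix. Section 5 discusses applications and limitations.

## 2. DEFINITIONS AND NOTATION

The parameter set $\Theta$ is finite and has at least two points. The set of beliefs on $\Theta$ is $\Delta$, and $\Delta^\circ$ is the set of beliefs with full support. "Almost every" refers to Lebesgue measure on $\Delta^\circ$. We repeatedly use the fact that a real analytic function on $\Delta^\circ$ either vanishes identically or is nonzero almost everywhere.

There are $n$ players with discount factor $\delta\in(0,1)$. In each period they play a fixed finite *stage game*, of one of two kinds.

- A *sequential* stage game is a tree with perfect information, possibly with chance moves whose probabilities do not depend on $\theta$. Its set of leaves is $L$.
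- A *simultaneous* stage game is a game in normal form. Here $L$ is the set of action profiles, which we also call leaves.

Given payoffs $W\in R^{n\times L}$, a *stage equilibrium* is a subgame perfect equilibrium in the first case and a Nash equilibrium in the second. Mixing is allowed.

When the leaf $\ell$ is reached, all players observe $\ell$ and a signal with law $\Psi(\theta,\ell)$. They observe nothing else. Player $i$ has expected reward $u_i(\ell,\theta)$, and we write $u_i(\ell,\mu)=\sum_\theta\mu(\theta)u_i(\ell,\theta)$. The law of the posterior, given prior $\mu$, is $\varphi(\mu,\ell)$. For bounded Borel $v$ put

$$T_\ell v(\mu)=\int v\,d\varphi(\mu,\ell),\qquad W^v_i(\ell,\mu)=u_i(\ell,\mu)+\delta T_\ell v_i(\mu).$$

A *Markov profile* $\sigma$ is a Borel map from beliefs to strategy profiles of the stage game. Its discounted payoff $v=(v_1,\dots,v_n)$ is the unique bounded Borel function such that $v(\mu)$ is the expectation of $W^v(\ell,\mu)$ under $\sigma(\mu)$. The equilibrium condition at $\mu$ is:

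> **(E)** $\sigma(\mu)$ is a stage equilibrium for the payoffs $W^v(\cdot,\mu)$.

The profile is a *Markov perfect equilibrium* (MPE) if (E) holds at every belief. By the one-deviation principle (Blackwell (1965)), this is the usual notion. If posteriors never leave $\Delta^\circ$, we define an MPE on $\Delta^\circ$ in the same way.

A property holds for *generic* payoffs if it holds for all $u\in R^{n\times L\times\Theta}$ outside the zero set of a nonzero polynomial.

When $\Theta=\{0,1\}$, we identify a belief with the probability $p$ of $\theta=1$, and also with $z=\log(p/(1-p))$. Let $K$ be positive and even, with $\int e^{y/2}K(y)\,dy=1$. A signal with density $e^{(\theta-1/2)y}K(y)$ moves $z$ to $z+y$. Its operator $T$ therefore satisfies

$$\cosh(z/2)\,Tx(z)=\int K(z-z')\cosh(z'/2)\,x(z')\,dz'. \tag{1}$$

We use two such signals.

- The *normal signal* has $K(y)=(2\pi)^{-1/2}e^{-1/8-y^2/2}$, so it has mean $\theta-1/2$ and variance 1. Its operator is $N$.
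- The *logistic signal* has $K(y)=c\cosh^{-2}y$, where $c$ is the normalizing constant. Its operator is $P$.

Both operators have strictly positive kernels and leave affine functions of $p$ fixed.

## 3. STATEMENT OF THEOREMS AND INADEQUACY OF CONTINUITY

### 3.1. *Statement of the Existence Theorem*

Since $\Theta$ and $L$ are finite, the hypotheses of Feldman's theorem hold in all of our examples, and $\varphi$ is continuous. For existence we require more.

**ASSUMPTION 1** (analytic revision): For each $\ell$ and $\mu\in\Delta^\circ$, the restriction of $\varphi(\mu,\ell)$ to $\Delta^\circ$ is absolutely continuous. For each bounded Borel $v$, the function $T_\ell v$ is real analytic on $\Delta^\circ$.

**ASSUMPTION 2** (no conclusive evidence): For each $\ell$, the laws $\Psi(\theta,\ell)$, $\theta\in\Theta$, are mutually absolutely continuous.

In a sequential game, a *comparison* for player $i$ is a pair $(\pi,\pi')$ of distributions on $L$, generated by two different moves at one of her nodes, each followed by pure play. The game has *no ties* if, for each player $i$ and each of her comparisons,

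$$\sum_\ell(\pi(\ell)-\pi'(\ell))\,u_i(\ell,\theta)\ne0\quad\text{for at least one }\theta.$$

This excludes only finitely many proper linear subspaces of payoffs.

**THEOREM 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every sequential game with no ties has a pure MPE on $\Delta^\circ$. Outside a relatively closed null set of beliefs, this equilibrium is locally constant and every choice is strictly optimal.*

*(b) Consider a two-player simultaneous game. Suppose either that each player has two actions, or that there are leaves $\ell_0,\ell_1$ and numbers $q_\ell$ with $T_\ell=(1-q_\ell)T_{\ell_0}+q_\ell T_{\ell_1}$ for all $\ell$. Then for generic payoffs there is an MPE on $\Delta^\circ$ for every $\delta$.*

*(c) In any simultaneous game with generic payoffs $u$, there is $\delta_0(u)>0$ such that an MPE on $\Delta^\circ$ exists for all $\delta<\delta_0(u)$.*

Proof. See Section 4.

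### 3.2. *Counterexamples*

In both examples there are two players, $\Theta=\{0,1\}$, and $\delta\in(0,1)$ is arbitrary.

**Counterexample 1.** Put

$$m(p)=\min(p,1-p),\qquad \gamma=[N(m-Nm)](1/2),$$

where the last function is evaluated at $p=1/2$. By concavity $Nm\le m$, with strict inequality near $p=1/2$. Hence $\gamma>0$. Let

$$\kappa=(1-\delta)/2,\qquad \lambda=\delta\kappa,\qquad \varepsilon=\lambda\gamma/2.$$

Player 1 chooses $s\in\{0,1\}$. Simultaneously, player 2 chooses $(r,d,j)\in\{0,1\}^3$. The rewards are

$$u_1=I_{\{j\ne\theta\}}\,(2r-1+2d),\qquad u_2=-I_{\{j\ne\theta\}}\,\big(I_{\{r\ne s\}}+\varepsilon+\varepsilon d\big).$$

One normal signal is always observed. With probability $\kappa(s+d)$, a second, conditionally independent normal signal is also observed. Thus $s$ and $d$ are decisions to experiment, $j$ is a guess about $\theta$, and $r$ is a guess about $s$.

**THEOREM 3.2.** *Counterexample 1 satisfies Assumptions 1 and 2 but has no MPE. Indeed, no Markov profile satisfies (E) at almost every $p\in(0,1)$.*

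The example has the information structure of Theorem 3.1(b), with $q_\ell=(s+d)/2$. So genericity cannot be dropped there.

**Counterexample 2.** Fix any $\kappa\in(0,(1-\delta)/200]$. Let $k_0\in(0,1)$ be the minimum of the two logistic signal densities over $|y|\le2$. Put

$$\lambda=\delta\kappa,\qquad \beta=\delta(1-\kappa),\qquad \eta=\frac{3\lambda}{1-\beta},\qquad \varepsilon=\frac{\lambda k_0}{2}.$$

At the root of the stage game, player 2 either takes the leaf $o$ or *enters*. If she enters, chance selects one of the nodes $B$, $C_1$, $D$, each with probability $1/3$.

| Node | Mover | Choices |
|---|---|---|
| $B$ | 1 | leaves $b_0$, $b_1$, $h$ |
| $C_1$ | 1 | leaf $c_1$ or node $C_2$ |
| $C_2$ | 2 | leaf $c_2$ or node $C_3$ |
| $C_3$ | 1 | leaves $c_3$, $c_4$ |
| $D$ | 2 | leaves $d_0$, $d_1$ |

The rewards are as follows.

| Leaf | Player 1 | Player 2 |
|---|---|---|
| $o$ | $0$ | $0$ |
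| $b_j$ | $9+\varepsilon$ if $\theta=j$, otherwise $9-2\varepsilon$ | $-9$ |
| $h$ (starred) | $9$ | $9$ |
| $c_1$ | $-1$ | $2$ |
| $c_2$ | $-2$ | $2\theta-1$ |
| $c_3$ | $1$ | $2$ |
| $c_4$ (starred) | $1-\eta$ | $-2$ |
| $d_0$ (starred) | $0$ | $-\eta$ |
| $d_1$ | $4$ | $0$ |

A logistic signal is observed after every leaf. After an unstarred leaf, $\theta$ is in addition disclosed with probability $\kappa$.

**THEOREM 3.3.** *Counterexample 2 satisfies Assumption 1. Change each of its forty payoffs $u_i(\ell,\theta)$ by at most $\varepsilon/100$, in any way. The resulting game has no MPE. Indeed, no Markov profile satisfies (E) at $p=0$, at $p=1$, and at almost every $p\in(0,1)$.*

If disclosure is removed and the payoffs are left unchanged, Theorem 3.1(a) gives a pure MPE for almost all of these games. So Assumption 2 cannot be dropped from that result, even for generic payoffs and even if mixing is allowed.

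## 4. PROOF OF THEOREMS

### 4.1. *Some Lemmas on Posterior Revision and Finite Games*

The first three lemmas serve the existence theorem. The remaining three serve the counterexamples.

**LEMMA 4.1.** *Suppose a signal has two conditionally independent parts. The first satisfies Assumption 2. The second is a normal vector with a nonsingular covariance independent of $\theta$, whose means under the different parameters are affinely independent. Then the signal satisfies Assumptions 1 and 2. So does the logistic signal.*

Proof. See Appendix. ■

An equilibrium payoff function may oscillate as the belief approaches certainty. The value of information therefore need not tend to zero there. It does so, however, along some sequence.

**LEMMA 4.2.** *Suppose Assumptions 1 and 2 hold. Let $x$ be a bounded real Borel function, and let $g=\sum_\ell \alpha_\ell T_\ell x$, where $\sum_\ell \alpha_\ell=0$. For every $\theta$ there are $\mu_j\in\Delta^\circ$ with $\mu_j(\theta)\to1$ and $g(\mu_j)\to0$.*

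Proof. See Appendix. ■

A *selection* is a Borel map $f$ which assigns a stage equilibrium to each $W\in R^{n\times L}$.

**LEMMA 4.3.** *For a simultaneous stage game there are a selection $f$ and a nonzero polynomial $F$ such that $f$ is continuous on $\{F\ne0\}$. With two players one can take $F(W)=F_1(W_1)F_2(W_2)$, where $F_i$ is unchanged when a constant is added to all entries of $W_i$. If each of the two players has two actions, $F_i$ is, up to a constant factor, a product of linear forms whose coefficients sum to zero.*

Proof. See Appendix. ■

**LEMMA 4.4.** *Let $0<\beta<1$ and $Q=\sum_{t\ge1}\beta^{t-1}P^t$. If $\omega$ is bounded, Borel and not almost everywhere zero, then $\omega\cdot Q\omega>0$ on a set of positive measure.*

Proof. See Appendix. ■

Let $H$ be the Hilbert space with inner product $\langle x,x'\rangle=\int x(z)x'(z)\cosh^2(z/2)\,dz$. Since $m\cosh(z/2)=e^{-|z|/2}/2$, we have $m\in H$.

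**LEMMA 4.5.** *Let $x$ be bounded and Borel.*

*(i) Suppose $x\in H$, and let $g=(N^2-N)x$. Then $\langle x-\delta Nx,g\rangle\le0$. If $g=0$, then $x=0$ a.e.*

*(ii) If $a\ge0$ and $x\le am+\delta\max(Nx,N^2x)$ a.e., then $x\le am/(1-\delta)$ a.e.*

Proof. See Appendix. ■

**LEMMA 4.6.** *Consider the subtree at $C_1$ in Counterexample 2, with leaf payoffs $U$ satisfying*

$$U_1(c_2)<U_1(c_1)<\min\{U_1(c_3),U_1(c_4)\},$$
$$U_2(c_4)<U_2(c_2)<\min\{U_2(c_1),U_2(c_3)\}.$$

*Let $V^C$ be the payoff vector of any subgame perfect equilibrium.*

*(i) $V^C_2\ge U_2(c_2)$.*

*(ii) If $U_1(c_3)>U_1(c_4)$, then $V^C=U(c_3)$. If $U_1(c_3)<U_1(c_4)$, then $V^C=U(c_1)$.*

*(iii) If $U_1(c_1)<V_1^C<\min\{U_1(c_3),U_1(c_4)\}$, then $V_2^C=U_2(c_2)$.*

Proof. Player 2 obtains at least $U_2(c_2)$ at $C_2$, and more than this at $c_1$. This gives (i). Part (ii) is backward induction. In (iii), the first inequality implies that player 1 moves to $C_2$ with probability one. The second then implies that player 2 chooses $c_2$ with positive probability. So her equilibrium payoff is $U_2(c_2)$. ■

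### 4.2. *Proof of the Existence Theorem*

A selection is in general discontinuous. The usual remedy is to convexify it, which amounts to public randomization. This is unnecessary if the discontinuities are met only on null sets of beliefs.

Put $\|u\|=\max|u_i(\ell,\theta)|$ and $M=\|u\|/(1-\delta)$.

**PROPOSITION 4.7.** *Suppose Assumptions 1 and 2 hold. Let $f$ be a selection which is continuous on $\{F\ne0\}$, where $F$ is a polynomial. Suppose that, for every Borel $v:\Delta^\circ\to[-M,M]^n$, the function $\mu\mapsto F(W^v(\cdot,\mu))$ is not identically zero. Then for some such $v$, the profile $\sigma(\mu)=f(W^v(\cdot,\mu))$ is an MPE on $\Delta^\circ$.*

Proof. Let $\mathcal V$ be the set of a.e. equivalence classes of such functions $v$. It is convex, and it is compact and metrizable in the weak* topology of $L^\infty$. By the two assumptions, $\varphi(\mu,\ell)$ is carried by $\Delta^\circ$ and has a density. So $W^v(\cdot,\mu)$ depends only on the class of $v$, and for each fixed $\mu$ it is weak* continuous in $v$.

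Let $J(W)$ be the payoff vector of $f(W)$ in the game $W$. Define

$$\Phi v(\mu)=J(W^v(\cdot,\mu)).$$

Since $\|u\|+\delta M=M$, the map $\Phi$ takes $\mathcal V$ into itself.

Suppose $v_j\to v$ in $\mathcal V$. The function $F(W^v(\cdot,\mu))$ is analytic and not identically zero. Hence $J$ is continuous at $W^v(\cdot,\mu)$ for almost every $\mu$. It follows that $\Phi v_j\to\Phi v$ almost everywhere, and therefore weak* by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $v$.

Define $\sigma$ as in the statement and $v'=\Phi v$ at *every* $\mu\in\Delta^\circ$. Since $v'=v$ a.e., we have $W^{v'}=W^v$ everywhere. So $v'$ is the payoff of $\sigma$, and (E) holds everywhere on $\Delta^\circ$. ■

**Proof of THEOREM 3.1.** We first record a consequence of Lemma 4.2. Suppose that $\sum_\ell\alpha_\ell=0$ and that $\sum_\ell\alpha_\ell u_i(\ell,\theta)\ne0$ for some $\theta$. Then, for every bounded Borel $v$,

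$$\mu\mapsto\sum_\ell\alpha_\ell W_i^v(\ell,\mu)\quad\text{is nonzero almost everywhere.} \tag{2}$$

Indeed, this function is analytic, and along the sequence of Lemma 4.2 it tends to $\sum_\ell\alpha_\ell u_i(\ell,\theta)$.

(a) Let $f$ be backward induction, with ties broken in a fixed order. Let $F$ be the product of the linear forms $\sum_\ell(\pi(\ell)-\pi'(\ell))W_i(\ell)$, over all players and comparisons. The selection depends only on the signs of these forms. So on $\{F\ne0\}$ it is locally constant, and all its choices are strict. By (2), $F(W^v(\cdot,\mu))\ne0$ almost everywhere, for every $v$. Proposition 4.7 gives the equilibrium. The exceptional set is the zero set of this analytic function.

(b) Take $f,F_1,F_2$ from Lemma 4.3. Fix $\theta$, and impose the generic condition

$$F_1(u_1(\cdot,\theta))\,F_2(u_2(\cdot,\theta))\ne0.$$

If each player has two actions, (2) applies to every linear factor. In the other case put $g_i=(T_{\ell_1}-T_{\ell_0})v_i$. Invariance under adding constants gives

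$$F_i(W_i^v(\cdot,\mu))=F_i\big(u_i(\cdot,\mu)+\delta g_i(\mu)\,q\big).$$

Along the sequence which Lemma 4.2 provides for $g_i$, this tends to $F_i(u_i(\cdot,\theta))\ne0$. Each of the two analytic factors is therefore nonzero almost everywhere, and Proposition 4.7 applies.

(c) Take $f$ and $F$ from Lemma 4.3, and let $\mu_0$ be the uniform belief. Generically $F(u(\cdot,\mu_0))\ne0$. If $|v|\le M$, the entries of $W^v(\cdot,\mu_0)$ differ from those of $u(\cdot,\mu_0)$ by at most $\delta\|u\|/(1-\delta)$. So for small $\delta$ we have $F(W^v(\cdot,\mu_0))\ne0$ for all such $v$. Apply Proposition 4.7. ■

### 4.3. *Proofs of Nonexistence*

**Proof of THEOREM 3.2.** The assumptions hold by Lemma 4.1. Suppose that a Markov profile with payoff $v$ satisfies (E) almost everywhere. Put $g_i=(N^2-N)v_i$. These functions are analytic, and

$$W^v_i=u_i+\delta Nv_i+\lambda(s+d)g_i .$$

Let $\bar s,\bar r,\bar d$ be the probabilities, at belief $p$, that $s,r,d$ equal 1. For $p\ne1/2$, player 2 strictly prefers to let $j$ be the more likely parameter. So $j\ne\theta$ with probability $m$. Her remaining problem is separable in $r$ and $d$. Player 1's reward does not depend on $s$. Hence, almost everywhere:

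- $\bar s=1$ if $g_1>0$, and $\bar s=0$ if $g_1<0$;
- $\bar r=1$ if $\bar s>1/2$, and $\bar r=0$ if $\bar s<1/2$;
- $\bar d=1$ if $\lambda g_2>\varepsilon m$, and $\bar d=0$ if $\lambda g_2<\varepsilon m$.

The payoffs satisfy, almost everywhere,

$$v_1=m(2\bar r-1+2\bar d)+\delta Nv_1+\lambda(\bar s+\bar d)g_1, \tag{3}$$

$$v_2=-m\big(\min(\bar s,1-\bar s)+\varepsilon+\varepsilon\bar d\big)+\delta Nv_2+\lambda(\bar s+\bar d)g_2. \tag{4}$$

In each equation the continuation term is $\delta$ times a convex combination of $Nv_i$ and $N^2v_i$. Lemma 4.5(ii), applied to $\pm v_i$, gives $|v_i|\le3m/(1-\delta)$ a.e. Thus $v_i\in H$, and $|g_i|\le6m/(1-\delta)$ everywhere.

Suppose $\lambda g_2=\varepsilon m$ on a set of positive measure. By analyticity, $\lambda g_2$ would equal $\varepsilon p$ throughout $(0,1)$, or $\varepsilon(1-p)$ throughout $(0,1)$. Both contradict the bound on $g_2$. So $\bar d\in\{0,1\}$ a.e.

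*Case 1: $g_1$ is not identically zero.* Then $g_1\ne0$ a.e., so $\bar r=\bar s\in\{0,1\}$ a.e. Since player 2 may choose $d=0$,

$$v_2\ge-\varepsilon m+\delta\min(Nv_2,N^2v_2)\quad\text{a.e.}$$

By Lemma 4.5(ii), $v_2\ge-\varepsilon m/(1-\delta)$ a.e. Her rewards are nonpositive, so $v_2\le0$. Therefore

$$\lambda g_2\le-\lambda Nv_2\le\frac{\lambda\varepsilon m}{1-\delta}<\varepsilon m,$$

and $\bar d=0$ a.e. Equation (3) becomes

$$v_1-\delta Nv_1=m\operatorname{sgn}g_1+\lambda\bar sg_1.$$

It follows that $\langle v_1-\delta Nv_1,g_1\rangle\ge\langle m,|g_1|\rangle>0$. This contradicts Lemma 4.5(i).

*Case 2: $g_1$ is identically zero.* By Lemma 4.5(i), $v_1=0$ a.e. Then (3) gives $2\bar r-1+2\bar d=0$ a.e. Since $\bar d\in\{0,1\}$, we have $\bar d=0$ and $\bar r=1/2$, and hence $\bar s=1/2$, almost everywhere.

Put $T=N+(\kappa/2)(N^2-N)$. This is a Markov operator which commutes with $N$. By (4),

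$$v_2=-(\tfrac12+\varepsilon)\sum_{t\ge0}\delta^tT^tm\quad\text{a.e.}$$

Consequently, everywhere on $(0,1)$,

$$g_2=(\tfrac12+\varepsilon)\sum_{t\ge0}\delta^tT^tN(m-Nm)\ \ge\ \tfrac12N(m-Nm).$$

At $p=1/2$ this gives $\lambda g_2\ge\lambda\gamma/2=\varepsilon>\varepsilon m$. By continuity, $\lambda g_2>\varepsilon m$ on an interval. So $\bar d=1$ almost everywhere on that interval, a contradiction. ■

**Proof of THEOREM 3.3.** For a starred leaf $T_\ell x=Px$. For an unstarred leaf,

$$T_\ell x(p)=(1-\kappa)Px(p)+\kappa[(1-p)x(0)+px(1)].$$

So Assumption 1 follows from Lemma 4.1.

Take any of the perturbed games. Subtracting $u_i(o,\theta)$ from every $u_i(\ell,\theta)$ changes no incentive. We may therefore assume that $u(o,\theta)=0$. Each payoff, and each difference between a player's payoffs at two leaves, is then within $\varepsilon/50$ of its value in the table. Suppose that a Markov profile with payoff $v$ satisfies (E) at 0, at 1 and almost everywhere.

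*Step 1: the payoffs at certainty are zero.* If $\theta$ is known, the continuation payoff is the same at all leaves. Player 1 then chooses $b_\theta$ at $B$. This makes the reward from entry negative for player 2, so she chooses $o$. Thus $v(0)=v(1)=0$.

For $p\in(0,1)$ put $g=Pv$, and define

$$U(\ell)=u(\ell,p)+\lambda g(p)\,I_{\{\ell\text{ is starred}\}}.$$

Then $W^v(\ell,p)=U(\ell)+\beta g(p)$. So (E) says that $\sigma(p)$ is a stage equilibrium for $U$. Let $V(p)$ be the expectation of $U$ under $\sigma(p)$. Since $v=V+\beta Pv$, we have

$$g=QV,$$

where $Q$ is the operator of Lemma 4.4.

Now $|v_i|\le10/(1-\delta)$, so $\lambda|g_i|\le0.05$. Also $\eta\le0.015$ and $\varepsilon\le0.0025$. Therefore:

> **(5)** Each $U_i(\ell)$ is within $0.1$ of the table entry obtained by setting $\varepsilon=\eta=0$ and replacing $\theta$ by $p$.

In particular, Lemma 4.6 applies at every $p$ where (E) holds.

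*Step 2: at almost every $p$, player 2 enters and player 1 chooses $h$.* By (5), player 1's expected value of $U$ after entry is at least $(8.9-2.1-0.1)/3>1$, whatever is played. Since $U(o)=0$, we have $V_1\ge0$, and hence $g_1\ge PV_1\ge0$.

If $h$ is chosen at $B$, the same lower bound applies to player 2. She then enters, and $V_1>1$.

The advantage to player 1 of $b_0$ or $b_1$ over $h$ is at most

$$\varepsilon\big(3\max(p,1-p)-2\big)+\varepsilon/50-\lambda g_1. \tag{6}$$

For $|z|\le1/2$ we have $\max(p,1-p)\le0.63$, so (6) is negative.

Suppose that $h$ is chosen at almost every $z\in[-\rho,\rho]$, where $\rho\ge1/2$. If $|z|\le\rho+1$, then $[-\rho,\rho]\cap[z-2,z+2]$ has length at least 1. Hence $g_1(z)\ge PV_1(z)\ge k_0$. Since $\lambda k_0=2\varepsilon$, expression (6) is negative at $z$. The claim follows by induction.

*Step 3: the remaining incentives.* Define the affine functions

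$$a_1(p)=\frac{1-\beta}{\lambda}\,[u_1(c_3,p)-u_1(c_4,p)],\qquad a_2(p)=\frac{1-\beta}{\lambda}\,[u_2(d_1,p)-u_2(d_0,p)].$$

By the choice of $\eta$, we have $|a_i-3|\le\varepsilon/(50\lambda)\le0.01$. Put $\omega_i=V_i-a_i$. Since $Q$ multiplies affine functions by $1/(1-\beta)$,

$$U_1(c_4)-U_1(c_3)=\lambda Q\omega_1,\qquad U_2(d_0)-U_2(d_1)=\lambda Q\omega_2. \tag{7}$$

Each $Q\omega_i$ is the image under $P$ of a bounded function, and so is analytic.

Let $V^C$ and $V^D$ be the expected values of $U$ at $C_1$ and at $D$. By Step 2, $3V=U(h)+V^C+V^D$ a.e. Also $|U_i(h)-3a_i|\le0.2$. Using (5), we obtain almost everywhere

$$|3\omega_2-V_2^C|\le0.3, \tag{8}$$

$$|3\omega_1-V_1^C|\le0.3\ \text{ if }d_0\text{ is chosen},\qquad \omega_1>0\ \text{ if }d_1\text{ is chosen}. \tag{9}$$

By (8) and Lemma 4.6(i), $3\omega_2\ge2p-1.4$ a.e. So $\omega_2$ is not almost everywhere zero. By Lemma 4.4 and analyticity, $Q\omega_2\ne0$ a.e. In view of (7), player 2's choice at $D$ is pure almost everywhere.

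*Step 4: $Q\omega_1$ must vanish identically.* Suppose that it does not. Then $Q\omega_1\ne0$ a.e. By (7) and Lemma 4.6(ii), $V^C=U(c_1)$ where $Q\omega_1>0$, and $V^C=U(c_3)$ where $Q\omega_1<0$.

In both cases $V_2^C\ge1.9$. By (8), $\omega_2>0$ a.e., and so $Q\omega_2>0$ everywhere. Thus $d_0$ is chosen almost everywhere. Now (9) gives $\omega_1<0$ where $Q\omega_1>0$, and $\omega_1>0$ where $Q\omega_1<0$. Hence $\omega_1Q\omega_1<0$ a.e., contrary to Lemma 4.4.

*Step 5: $Q\omega_1$ cannot vanish identically.* Suppose that it does. By Lemma 4.4, $\omega_1=0$ a.e. The choice at $D$ is pure, so (9) shows that $d_0$ is chosen and $|V_1^C|\le0.3$, almost everywhere.

Lemma 4.6(iii) now gives $V_2^C=U_2(c_2)\le2p-0.9$. By (8), $3\omega_2\le2p-0.6$ a.e. Therefore

$$3Q\omega_2(p)\le\frac{2p-0.6}{1-\beta}<0\qquad\text{for }p<0.3 .$$

By (7), player 2 strictly prefers $d_1$ at these beliefs, a contradiction.

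Steps 4 and 5 are incompatible, so the profile does not exist. ■

## 5. SOME REMARKS ON APPLICATIONS

Theorem 3.1(a) places no symmetry, monotonicity or separability restriction on rewards. Consider any finite game of experimentation in which the agents move in turn within each period and no observation excludes a parameter. Add a public normal signal as in Lemma 4.1, with arbitrarily large variance. If there are no ties, a pure MPE exists. With two parameter values the exceptional beliefs are isolated. The equilibrium is then described by cutoffs, which can accumulate only at 0 and 1.

The counterexamples do not depend on rewards being hidden. In both, $\Psi(0,\ell)\ne\Psi(1,\ell)$ for every leaf, so each $u_i(\ell,\cdot)$ is the expectation of a bounded function of the public signal.

Nor do they depend on asking one profile to serve for all priors. From any interior prior, the next posterior falls in every set of positive measure with positive probability, whatever is played. In Counterexample 2 both degenerate beliefs can also be reached. So there is no equilibrium in Markov strategies for any single interior prior.

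Nonexistence is asserted only for stationary strategies without public randomization. The open set in Theorem 3.3 is open among payoffs on the given tree, and no claim is made about perturbations of its normal form. We have not determined whether Assumptions 1 and 2 yield generic existence for all simultaneous games at all discount factors. Lemma 4.2 controls one value of information at a time, whereas the discontinuities of a Nash selection can involve several of them nonlinearly.

## APPENDIX

For the first two proofs, fix $\theta_0\in\Theta$ and let $k=|\Theta|-1$. The coordinates $z_\theta=\log(\mu(\theta)/\mu(\theta_0))$, $\theta\ne\theta_0$, identify $\Delta^\circ$ analytically with $R^k$. Write $\mu_z$ for the belief with coordinates $z$. Under Assumption 2, the vector of log-likelihood ratios is finite almost surely. Let $\nu_{\theta,\ell}$ be its law under $\theta$. Then

$$T_\ell x(z)=\sum_\theta\mu_z(\theta)\int x(z+y)\,\nu_{\theta,\ell}(dy). \tag{10}$$

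**Proof of LEMMA 4.1.** Assumption 2 is clear. By affine independence, the log-likelihood vector of the normal part has a nonsingular normal law on $R^k$ under each $\theta$. So $\nu_{\theta,\ell}$ is the convolution of such a law with another probability measure, and it is absolutely continuous. Each integral in (10) is the convolution of a bounded function with a normal density. It therefore extends to an entire function.

For the logistic signal we use (1). The function $z\mapsto\cosh^{-2}(z-z')$ is holomorphic on $|\operatorname{Im}z|<\pi/2$. Locally uniformly in $z$, it is $O(e^{-2|z'|})$. Since $\cosh(z'/2)x(z')=O(e^{|z'|/2})$, the integral is holomorphic on that strip. ■

**Proof of LEMMA 4.2.** Take $\theta_0$ to be the given parameter, and let $A_j=[-2j,-j]^k$. On $A_j$ we have $\mu_z(\theta_0)\ge1-ke^{-j}$.

For fixed $y$, the average of $x(z+y)-x(z)$ over $z\in A_j$ tends to zero, because $A_j$ and $A_j+y$ differ by a vanishing fraction of their volume. These averages are bounded by $2\sup|x|$. By (10) and dominated convergence, the average of $T_\ell x-x$ over $A_j$ tends to zero.

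Since $g=\sum_\ell\alpha_\ell(T_\ell x-x)$, the average of $g$ also tends to zero. The function $g$ is continuous and $A_j$ is connected. So $g$ equals its average at some point of $A_j$, and we let $\mu_j$ be the corresponding belief. ■

**Proof of LEMMA 4.3.** The Nash correspondence has nonempty values and a semialgebraic graph. It therefore has a semialgebraic selection. A semialgebraic map is Borel, and it is continuous outside a semialgebraic set with empty interior. Such a set lies in the zero set of a nonzero polynomial. These facts follow from definable choice and cell decomposition (van den Dries (1998), Chapters 3 and 6), and they prove the first assertion.

For two players, let $I$ and $J$ be nonempty sets of rows and columns with $|I|=|J|$. Consider the linear system in the unknowns $(y_j)_{j\in J}$ and $t$:

$$\sum_{j\in J}W_1(i,j)\,y_j=t\quad(i\in I),\qquad\sum_{j\in J}y_j=1.$$

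Its determinant $D_{IJ}$ is a nonzero polynomial, as is seen by taking the $I\times J$ block to be the identity. By Cramer's rule, the following are also polynomials in $W_1$:

$$D_{IJ}\,y_j\quad(j\in J),\qquad D_{IJ}\Big(t-\sum_{j\in J}W_1(i,j)y_j\Big)\quad(i\notin I).$$

Adding a constant to all entries of $W_1$ changes neither these polynomials nor $D_{IJ}$. Let $F_1$ be the product, over all $(I,J)$, of $D_{IJ}$ and of those displayed polynomials which are not identically zero. Define $F_2$ in the same way, using the system for a row mixture on $I$ which equalizes the columns in $J$. In a $2\times2$ game every nonconstant factor is a linear form. Its coefficients sum to zero by the invariance just noted.

On $\{F_1F_2\ne0\}$, call $(I,J)$ *admissible* if both mixtures are nonnegative and no omitted row or column is strictly better. An admissible pair yields a Nash equilibrium which depends continuously on $W$. The set of admissible pairs is locally constant, since it is determined by the signs of the factors.

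This set is also nonempty. Nondegenerate bimatrix games are dense, and their equilibria have supports of equal size (von Stengel (2002)). So admissible pairs exist on a dense subset of $\{F_1F_2\ne0\}$, and by local constancy on all of it. Select the first admissible pair there, and use the semialgebraic selection elsewhere. ■

**Proof of LEMMA 4.4.** For $K(y)=c\cosh^{-2}y$ and $|\operatorname{Im}\zeta|<2$,

$$\hat K(\zeta)=\int e^{i\zeta y}K(y)\,dy=\frac{c\pi\zeta}{\sinh(\pi\zeta/2)},\qquad\text{so}\qquad\frac1{\hat K(\zeta)}=\frac1{2c}\int_0^1\cosh(\pi\zeta t/2)\,dt .$$

Since $\hat K(i/2)=1$, we may choose $b\in(1/2,1)$ with $\beta\hat K(ib)<1$. For real $\xi$,

$$\operatorname{Re}\frac1{\hat K(\xi+ib)}=\frac1{2c}\int_0^1\cosh(\pi\xi t/2)\cos(\pi bt/2)\,dt\ \ge\ \frac1{\hat K(ib)}>\beta. \tag{11}$$

Let $G=\sum_{t\ge1}\beta^{t-1}K^{*t}$, where $K^{*t}$ is the $t$-fold convolution. Put $G_b(y)=G(y)\cosh(by)$. The function $G$ is nonnegative and even, and $G_b$ is integrable because $\beta\hat K(ib)<1$. By (11), its Fourier transform satisfies

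$$\hat G_b(\xi)=\operatorname{Re}\frac{1}{\hat K(\xi+ib)^{-1}-\beta}>0 .$$

Put $w(z)=\omega(z)\cosh(z/2)$. By (1), $\cosh(z/2)\,Q\omega=G*w$. Hence

$$S:=\int\omega(z)\,Q\omega(z)\,\frac{\cosh^2(z/2)}{\cosh 2bz}\,dz=\iint\frac{w(z)w(z')\,G(z-z')}{\cosh2bz}\,dz\,dz' .$$

The double integral converges absolutely, since $Q|\omega|$ is bounded and $2b>1$. We symmetrize it in $z$ and $z'$, using

$$\frac12\Big(\frac1{\cosh2bz}+\frac1{\cosh2bz'}\Big)=\frac{\cosh b(z+z')\,\cosh b(z-z')}{\cosh2bz\,\cosh2bz'} .$$

With $w_\pm(z)=e^{\pm bz}w(z)/\cosh2bz$, this gives

$$S=\frac12\sum_\pm\iint w_\pm(z)\,w_\pm(z')\,G_b(z-z')\,dz\,dz' .$$

The functions $w_\pm$ are $O(e^{-(b-1/2)|z|})$, so they are nonzero elements of $L^2(R)$. By Plancherel's theorem,

$$S=\frac1{4\pi}\sum_\pm\int|\hat w_\pm(\xi)|^2\,\hat G_b(\xi)\,d\xi>0 .$$

So $\omega\,Q\omega>0$ on a set of positive measure. ■

**Proof of LEMMA 4.5.** (i) Multiplication by $\cosh(z/2)$ is an isometry of $H$ onto $L^2(R)$. By (1), it carries $N$ into the convolution operator with Fourier multiplier $\chi(\xi)=e^{-1/8-\xi^2/2}$, which takes values in $(0,1)$. The quadratic form in question has multiplier $(1-\delta\chi)(\chi^2-\chi)$, which is negative. The operator $N^2-N$ has multiplier $\chi^2-\chi$, which never vanishes.

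(ii) Let $e$ be the essential supremum of $(x-am/(1-\delta))^+$. The operator $N$ ignores null sets, and $N^2m\le Nm\le m$. So, almost everywhere,

$$x\le am+\delta\Big(\frac{am}{1-\delta}+e\Big)=\frac{am}{1-\delta}+\delta e .$$

Thus $e\le\delta e$, and $e=0$. ■
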